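# How Hard Can Majority Boolean Logic Be for Gradient Descent? Nearly Tight Bounds for DNFs of Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shi, Song and Zhang ask whether gradient descent can learn simple logic built from AND, OR and majority gates, and claim a lower bound for a single majority gate. We study how large such a lower bound can be for an OR of arbitrarily many ANDs, each containing at most $w$ out of $M$ majority gates on $d$ bits. The supports may overlap arbitrarily.

We prove that every such function has noise sensitivity at most $(\log 4Md)^{O(w)}\sqrt\delta$ at noise rate $\delta$. To our knowledge, earlier bounds were polynomial in $M$ or $d$ already for $w=2$. It follows that one gradient step reaches error $\eta$ at cost $\exp((\log 4Md)^{O(w)}/\eta^2)$.

We then construct targets on which every differentiable model needs cost $\exp(\Omega(1.5^w/\eta^2))$, for all $\eta\le 12^{-w}$. So the doubly exponential dependence on $w$ is necessary. For circuits of size $N$ and any width in which each AND reads disjoint supports, the best constant in front of $\sqrt\delta$ is $\exp((\log N)^{1/2+o(1)})$.

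## 1 Introduction

Transformers can represent AND, OR and majority gates, but representing a function does not mean that training will find it. For parity, Kim and Suzuki [KS24] show that slightly inaccurate gradients hide the target from every differentiable model. Chen, Shi, Song and Zhang [CSSZ25] claim the same for the majority of a hidden set $S$.

That claim cannot hold for one gate. Its proof treats majorities on different supports as uncorrelated, which fails when the supports overlap. In fact, the population gradient of a linear model at zero is a multiple of the indicator vector of $S$, with entries of size $\Theta(|S|^{-1/2})$. One query of inverse-polynomial accuracy therefore reveals $S$.

With negations, hardness is immediate, since parity is an OR of conditions $\sum_jx_j\ge t\ \wedge\ \neg(\sum_jx_j\ge t+1)$. This leaves the following question.

> *How hard can it be to learn majority gates that are combined by AND and OR alone?*

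We answer it, up to a $\log\log$ factor in the top exponent and for small error, for disjunctive normal forms (DNFs) of width $w$. Our contributions are:

- a noise stability theorem that limits every possible lower bound (Theorem 4.1 and Corollary 4.2);
- a staircase construction that nearly attains this limit (Theorem 4.3);
- a nearly tight bound in terms of circuit size, for terms with disjoint supports (Theorem 4.4).

An ordinary width-$w$ DNF amplifies noise by a factor $O(w)$. The same holds for a DNF of independent majority gates. Our results show that overlapping supports make the amplification exponential in $w$, but only polylogarithmic in $Md$ for fixed $w$.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems and their supporting lemmas. Section 5 discusses the method and its limits, and Section 6 concludes. All proofs are in the Appendix.

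## 2 Related Works

**Noise Stability of Threshold Circuits.** Peres [Per04] proved that a halfspace has noise sensitivity $O(\sqrt\delta)$. Kane [Kan14] obtained $O(\sqrt{\delta\log M})$ for an AND or OR of $M$ halfspaces, which covers our case $w=1$. O'Donnell, Servedio and Tan [OST19] proved a corresponding bound on the boundary layer of a polytope. Thresholds of halfspaces are studied in [QYZZ26].

For general DNFs of width $w\ge2$, the bounds we know are $O(M\sqrt\delta)$ for any function of $M$ halfspaces [KOS04], and $O(\delta\sqrt d)$ for any monotone function [BT96]. The $O(w\delta)$ bound for ordinary DNFs is classical [Bop97].

Benjamini, Kalai and Schramm conjectured that monotone threshold circuits of bounded depth are stable under noise that is inverse-polylogarithmic in their size [BKS99, Section 7.2; Kal18]. Theorem 4.1 proves such stability for depth-three circuits with an OR or AND on top, constant fan-in in the middle, and unweighted bottom gates.

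**Lower Bounds for Learning.** The gradient variance method we use is due to Shamir [Sha18] and also underlies [KS24, CSSZ25]. Shallow monotone formulas have superpolynomial statistical query lower bounds [FLS11, FG26], and monotone circuits have cryptographic ones [DLM+09]. Hiding a non-monotone function between consecutive levels of a counting function goes back to slice functions [Ber82] and is used in [DLM+09]. Our construction uses this device at its leaves.

## 3 Preliminary

**Notations.** We write $\mu$ for the uniform measure on $\{\pm1\}^d$, and $\mu_Q$ for the uniform measure on a subcube $Q$. A *down-set* is closed under changing $+1$ to $-1$, and an *up-set* is the complement of a down-set.

For $p\in[0,1]^d$, let $\nu_p$ be the product measure with means $p_j$. Its density is $W_p(x)=\prod_j(1+p_jx_j)$. A *$p$-sprinkling* sets each coordinate $j$ to $+1$ independently with probability $p_j$. It turns $\nu_q$ into $\nu_{q+p-qp}$. If $D$ is a down-set, then $\nu_p(D)$ is nonincreasing in $p$.

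For $0<\delta\le1/2$, the noise sensitivity is $\mathrm{NS}_\delta(h)=\Pr[h(x)\ne h(y)]$. Here $x$ is uniform, and $y$ flips each bit of $x$ independently with probability $\delta$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Basic Facts

**Fact 3.1 (Harris [Har60]).** Under $\mu$, an increasing function and a decreasing function have covariance at most $0$.

**Fact 3.2 (Hoeffding and Chernoff bounds [Hoe63]).**

- For uniform $x$ and $\lambda\ge0$, $\Pr[\langle v,x\rangle>\lambda\|v\|_2]\le e^{-\lambda^2/2}$.
- A sum of $n$ signs sampled without replacement from a fixed list exceeds its mean by more than $\lambda\sqrt n$ with probability at most $e^{-\lambda^2/2}$.
- A sum of independent Bernoulli variables with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. For $R\ge6\nu$, it is at least $R$ with probability at most $2^{-R}$.

**Fact 3.3.** For Boolean $h$ and $k\ge2$, $\sum_{|S|>k}\widehat h(S)^2\le3\,\mathrm{NS}_{1/k}(h)$. This follows from $2\,\mathrm{NS}_\delta(h)=\sum_S\widehat h(S)^2(1-(1-2\delta)^{|S|})$.

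### 3.2 Majority DNFs

**Definition 3.4 (Majority DNF).** A *gate* $a$ has a support $S_a\subseteq[d]$ of size $m_a\ge1$ and an integer threshold $t_a$. It *holds* at $x$ if
$$X_a(x):=\sum_{j\in S_a}x_j\ge t_a .$$
A *term* is a set of gates, and it holds if all its gates hold. A *majority DNF of width $w$* is a function $h:\{\pm1\}^d\to\{\pm1\}$ given by a family of terms with at most $w$ gates each, where $h(x)=1$ exactly when some term holds.

The gate with $t_a=0$ is $\mathsf{MAJ}(x,S_a)$. Other thresholds arise by fixing some inputs of a majority gate. We write $M$ for an upper bound on the number of distinct gates, and put
$$L:=\log_2(4Md).$$
The number of terms is unrestricted.

### 3.3 Loss Function and Gradient Oracle

**Definition 3.5 (Losses).** Let $f_\theta$ be a differentiable model and $G:=\sup_{\theta,x}\|\nabla f_\theta(x)\|_2$. For a target $h$ and independent uniform samples $x_1,\dots,x_n$, put
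$$\mathrm{err}(\theta):=\mathbb E_x(h(x)-f_\theta(x))^2,\qquad \mathcal L_n(\theta):=\frac1{2n}\sum_{i=1}^n(h(x_i)-f_\theta(x_i))^2 .$$

**Definition 3.6 (Approximate Gradient Oracle [Sha18]).** An *$\epsilon$-approximate oracle* answers a query $\theta$ with a vector within Euclidean distance $\epsilon$ of $\nabla\mathcal L_n(\theta)$. The learner sees the labels only through this oracle. If it makes $T$ queries, its *cost* is $TG^2/\epsilon^2$.

## 4 Hardness of Majority DNFs

Section 4.1 states the main results. Sections 4.2–4.4 give the lemmas for the upper bound, and Section 4.5 gives the construction for the lower bound.

### 4.1 Main Theorem

**Theorem 4.1 (Main Result I, Stability).** Every majority DNF $h$ of width $w$ satisfies
$$\mathrm{NS}_\delta(h)\le L^{O(w)}\sqrt\delta .$$

**Corollary 4.2 (Limit on Hardness).** For $0<\eta<1$ there is a linear model with $P\le\exp(L^{O(w)}/\eta^2)$ parameters and $G=\sqrt P$ that has the following property. For every majority DNF of width $w$, every $n\ge8P/\eta$ and every $\sqrt{\eta/8}$-approximate oracle, one gradient step from zero gives expected error at most $\eta$.

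**Theorem 4.3 (Main Result II, Hardness).** Let $w\ge2$, $0<\eta\le12^{-w}$ and $d\ge3^w/\eta^2$. There is a distribution on majority DNFs of width $w$, each with at most $8d^2$ gates, for which the following holds.

For every differentiable model and all $n$ and $\epsilon$, there is an $\epsilon$-approximate oracle such that the output $\theta$ of any randomized algorithm making $T$ queries satisfies
$$\mathbb E[\mathrm{err}(\theta)]\ \ge\ 2\eta-\frac{4TG^2}{\epsilon^2}\Big(\frac1n+e^{-\Omega(1.5^w/\eta^2)}\Big).$$
The expectation is over the target, the samples and the algorithm.

As in [KS24, CSSZ25], take the sample to be large relative to the cost, here $n\ge 8TG^2/(\epsilon^2\eta)$. In the range of Theorem 4.3, the least cost of reaching error $\eta$ then satisfies
$$\Omega(1.5^{w}/\eta^2)\ \le\ \log(\text{cost})\ \le\ (\log d)^{O(w)}/\eta^2 .$$

**Theorem 4.4 (Main Result III, Unbounded Width).** Consider majority DNFs of any width that have at most $N$ variables, $N$ gates and $N$ terms, and in which the gates of each term have pairwise disjoint supports. Let $\Gamma(N)$ be the supremum of $\mathrm{NS}_\delta(h)/\sqrt\delta$ over these functions and all $\delta$. For large $N$,
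$$e^{\Omega(\sqrt{\log N})}\le\Gamma(N)\le e^{O(\sqrt{\log N\log\log N})}.$$

### 4.2 Bounding the Boundary Layer

A point $x$ is *$s$-close* to a term if $X_a(x)\ge t_a-s\sqrt{m_a}$ for every gate $a$ of the term. Theorem 4.1 rests on the following estimate.

**Lemma 4.5 (Boundary Layer).** For every $s>0$,
$$\Pr[h(x)=-1\text{ and }x\text{ is }s\text{-close to some term}]\le L^{O(w)}s .$$

The event is empty for $s<d^{-1/2}$. For $s\ge d^{-1/2}$, the bound is trivial when $w>L$. We therefore assume $w\le L$ in Sections 4.2–4.4, and fix
$$\tau:=2^{-L},\qquad Z:=10\sqrt L,\qquad z:=2+\sqrt{2\ln(20L^2)},\qquad B:=\sqrt{20L^3}.$$
Note that $z\le Z$ and $e^{z^2}=L^{O(1)}$. Call $x$ *typical* if $|X_a(x)|\le Z\sqrt{m_a}$ for all gates. By Fact 3.2, this fails with probability at most $\tau$.

**Definition 4.6 (Levels).** Fix a chain $[d]\supseteq F_0\supseteq\dots\supseteq F_I$ with $I+1\le L$. An *$i$-cube* is obtained by fixing all coordinates outside $F_i$. Put
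$$m_{a,i}:=|S_a\cap F_i|,\qquad Y_{a,i}(x):=\sum_{j\in S_a\cap F_i}x_j,\qquad t_{a,i}(x):=t_a-X_a(x)+Y_{a,i}(x).$$
On each $i$-cube, $t_{a,i}$ is constant and gate $a$ reads $Y_{a,i}\ge t_{a,i}$.

- A term is *regular* if $\sqrt{m_{a,r}}\le B\,2^{i-r}\sqrt{m_{a,i}}$ for all its gates and all $i\le r$.
- A point $x$ is *attached* to a term if, for all its gates and all $i$,
$$X_a(x)\ge t_a-\sqrt{m_{a,I}}\qquad\text{and}\qquad t_{a,i}(x)\le\min\{z\sqrt{m_{a,i}},\,m_{a,i}\}.$$

**Lemma 4.7 (Random Levels).** There is an absolute constant $c_0$ for which the following holds. Let $d^{-1/2}\le s\le L^{-c_0}$. There is a random chain with $2^{-I}\le L^{O(1)}s$ such that, whenever a typical $x$ is $s$-close to a term $C$,
$$\Pr[C\text{ is regular and }x\text{ is attached to }C]\ge4/5 .$$

### 4.3 The Chow Vector of a Down-Set

The next lemma finds a single direction that serves all terms avoided by a down-set. The direction may be only weakly correlated with the gates of a term, but in that case it is correlated with many of them.

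**Lemma 4.8.** Let $D$ be a down-set of measure $\alpha>0$ in a cube, and put $b:=-\mathbb E[x\mid x\in D]$. Then the entries of $b$ lie in $[0,1]$, and $\|b\|_2^2\le2\ln(1/\alpha)$.

Suppose in addition that:

- gates $1,\dots,k$ satisfy $t_a\le\min\{z\sqrt{m_a},m_a\}$, where $z\ge1$ and $e^{z^2}\ge4k$;
- there is a down-set $D_0$ of measure at most $\alpha/4$ such that at every point of $D\setminus D_0$ one of these gates fails.

Then for some $1\le j\le k$, at least $j$ of the gates satisfy
$$\sum_{i\in S_a}b_i\ \ge\ e^{-128jz^2}\sqrt{m_a}.$$

### 4.4 Induction on the Width

Fix a chain and a down-set $A$. A *labelled family* $\mathcal C$ is a family of regular terms in which every gate of every term is marked *old* or *new*.

Let $R_i(\mathcal C)$ be the up-set of points at which some term has all its new gates holding and all its old gates satisfying
$$X_a\ge t_a-2Z\sqrt{m_{a,i}} .$$
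Let $\mathrm{Att}(\mathcal C)$ be the set of points attached to some term of $\mathcal C$.

**Lemma 4.9 (Relabelling).** Let $Q$ be an $\ell$-cube with $\mu_Q(R_\ell(\mathcal C))\le1-\tau$. The terms of $\mathcal C$ attached to some point of $Q$ can be split into classes $\mathcal C_1,\dots,\mathcal C_w$, and $j$ new gates of each term of $\mathcal C_j$ can be relabelled old, so that for all $\ell\le r\le I$,
$$\mu_Q(A\cap R_r(\mathcal C_j))\le\mu_Q(A\cap R_r(\mathcal C))+L^{O(j)}2^{\ell-r}\mu_Q(A)+2\tau .$$

**Lemma 4.10 (Induction).** Suppose that every term of $\mathcal C$ has at most $k$ new gates. Then every $i$-cube $Q$ satisfies
$$\mu_Q(A\cap\mathrm{Att}(\mathcal C))\le L^{O(k)}\,\Psi(Q,\mathcal C),$$
where
$$\Psi(Q,\mathcal C):=2^{i-I}\mu_Q(A)+\sum_{r=i}^I2^{r-I}\mu_Q(A\cap R_r(\mathcal C))+\tau .$$

### 4.5 Lower Bounding the Mean Squared Error

**Definition 4.11 (Staircase).** For $w$ and $\eta$ as in Theorem 4.3, put
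$$K:=w-2,\qquad m:=\lfloor1.5^K/(144\eta^2)\rfloor,\qquad d_0:=m2^K\le d .$$
Give each leaf of a complete binary tree of height $K$ its own block of $m$ variables. For a node $v$, let $U_v$ be the number of $+1$'s in the blocks below $v$.

The *secret* $\omega$ gives each leaf $v$ an independent, uniformly random affine function $\chi_v:\mathbb F_2^m\to\{0,1\}$ of its block, with $+1$ read as $1$ and $-1$ as $0$. At a leaf, put
$$H_v:=U_v-1+\chi_v .$$

Now let $v$ have children $1,2$ of height $k$, and let $\Delta:=18^k$. Each child $c$ has an *offset* $o_c\in\mathbb Z/8\Delta\mathbb Z$. Let $\rho_c(y)$ be the largest integer at most $y$ that is congruent to $o_c$ modulo $8\Delta$. Put
$$H_v:=\max\{\rho_1(H_1)+\rho_2(U_2-\Delta),\ \ \rho_1(U_1-\Delta)+\rho_2(H_2)\}.$$
Finally, for an integer $t$, let $h_\omega(x)=1$ exactly when $H_{\rm root}\ge t$.

**Lemma 4.12 (Guarantee of the Staircase).** Each $h_\omega$ is a majority DNF of width $w$ with at most $8d^2$ gates and $2^K(d+1)^w$ terms. The gates of each term have disjoint supports. Moreover, the offsets and $t$ can be fixed so that
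$$\mathbb E_x\mathrm{Var}_\omega[h_\omega(x)]\ge2\eta .$$

## 5 Discussion

**Previous Approach for One Gate.** The argument of [CSSZ25] needs different targets to be nearly orthogonal. Our staircase targets are strongly correlated. We use a different property: their values at two inputs are independent whenever the inputs differ in every block.

**Our Approach for Many Gates.** The upper bound follows the outline of Furst, Saxe and Sipser [FSS84]: find a small core that meets every term, condition on it, and reduce the width. For overlapping majorities the core is a direction, and we cannot condition on it exactly. We instead relax the gates correlated with that direction and pay for the relaxation by sprinkling. The function $\Psi$ records this payment at every level.

Lemma 4.8 plays the role of a robust sunflower lemma [Ros14]. Its proof uses Newman's covariance comparison [New80]. Corollary 4.2 is the low-degree algorithm of [LMN93], written as a gradient step.

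**Other Parts of the Framework.** Three limits remain. The two bounds differ by a factor $\log\log d$ in the top exponent. The lower bound needs $\eta\le12^{-w}$. The upper bound covers unweighted gates, with arbitrary supports and thresholds, but not arbitrary nonnegative weights.

## 6 Conclusion

Monotone DNFs of polynomially many majority gates can be learned to constant error at quasi-polynomial cost when their width is constant. The cost stays at $\exp(d^{o(1)})$ for width $o(\log d/\log\log d)$, so no lower bound of the form $\exp(d^{\Omega(1)})$ is possible there. At small error, the cost does grow doubly exponentially with the width, for every differentiable model.

# Appendix

**Roadmap.** Appendix A derives the main results from the lemmas. Appendix B proves the lemmas.

## A Missing Proofs in Section 4.1

### A.1 Proof of Theorem 4.1

Let $\Gamma=L^{O(w)}$ be the factor in Lemma 4.5. Obtain $h_s$ from $h$ by raising each threshold $t_a$ by $\lfloor s\sqrt{m_a}\rfloor$. Every point with $h=1$ is $s$-close to a term of $h_s$. Lemma 4.5, applied to $h_s$, gives
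$$\Pr[h=1,\ h_s=-1]\le\Gamma s .$$

Fix a typical $x$ with $h_s(x)=1$, and a term of $h_s$ that holds at $x$. If the noisy copy $y$ has $h(y)=-1$, then some gate of this term has $X_a(x)-X_a(y)>s\sqrt{m_a}$. This difference has mean $2\delta X_a(x)$ and variance at most $4\delta m_a$, so its second moment is at most $8Z^2\delta m_a$. Hence
$$\Pr[h(y)=-1\mid x]\le8wZ^2\delta/s^2 .$$

The probability that $x$ is atypical and $y\ne x$ is at most $\tau\delta d\le\delta$. Put $s_i:=2^i\sqrt\delta$, and classify $x$ by the first $i$ with $h_{s_i}(x)=-1$. This gives
$$\tfrac12\mathrm{NS}_\delta(h)\le\delta+\Gamma s_0+\sum_{i\ge0}\Gamma s_{i+1}\cdot8wZ^24^{-i}\le L^{O(w)}\sqrt\delta .\qquad\blacksquare$$

### A.2 Proof of Corollary 4.2

By Theorem 4.1 and Fact 3.3, there is a degree $k=L^{O(w)}/\eta^2$ above which $h$ has Fourier weight at most $\eta/2$. Let $\phi(x)$ list the $P\le(d+1)^k$ monomials of degree at most $k$, and let $f_\theta=\langle\theta,\phi\rangle$.

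Then $-\nabla\mathcal L_n(0)=\frac1n\sum_ih(x_i)\phi(x_i)$. Its mean is the vector of Fourier coefficients of degree at most $k$, and its total variance is at most $P/n$. After one step of size $1$, Parseval's identity gives
$$\mathbb E[\mathrm{err}]\le\eta/2+2P/n+2\epsilon^2\le\eta .\qquad\blacksquare$$

### A.3 Proof of Theorem 4.3

We use the targets $h_\omega$ of Lemma 4.12.

**Part 1. Gradient variance.** A random affine function takes independent uniform values at any two distinct points. Also, $h_\omega(x)$ depends on $\omega$ only through the values of the $\chi_v$ on the blocks of $x$. So $h_\omega(x)$ and $h_\omega(x')$ are independent whenever $x$ and $x'$ differ in every block.

Let $\gamma$ be the fraction of pairs $(i,i')\in[n]^2$ for which $x_i$ and $x_{i'}$ agree on some block. Then $\mathbb E\gamma\le1/n+2^{K-m}$. For fixed samples and fixed $\theta$,
$$\mathbb E_\omega\|\nabla\mathcal L_n-\mathbb E_\omega\nabla\mathcal L_n\|_2^2=\frac1{n^2}\sum_{i,i'}\mathrm{Cov}_\omega(h_\omega(x_i),h_\omega(x_{i'}))\,\langle\nabla f_\theta(x_i),\nabla f_\theta(x_{i'})\rangle\le\gamma G^2 .$$

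**Part 2. The oracle.** Return $\mathbb E_\omega\nabla\mathcal L_n(\theta)$ if it is within $\epsilon$ of the true gradient, and return the true gradient otherwise.

Fix the samples and the algorithm's random coins. The run in which every answer is the mean gradient does not depend on $\omega$. Let $g$ be its output predictor, clipped to $[-1,1]$. By Markov's inequality and a union bound, the actual run differs from this one with probability at most $T\gamma G^2/\epsilon^2$.

**Part 3. The error.** Clipping cannot increase the error, and $(h_\omega-g)^2\le4$. Therefore
$$\mathbb E_\omega[\mathrm{err}]\ge\mathbb E_x\mathbb E_\omega(h_\omega-g)^2-4T\gamma G^2/\epsilon^2\ge2\eta-4T\gamma G^2/\epsilon^2 .$$
Now average over the samples and coins, and use $m-K\ge m/2=\Omega(1.5^w/\eta^2)$. $\blacksquare$

### A.4 Proof of Theorem 4.4

**Part 1. Lower bound.** Take the staircase with $\eta=12^{-w}$ and $d=432^w$. It has $2^{O(w^2)}$ terms, so we can choose $w=\Omega(\sqrt{\log N})$.

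Put $\bar h:=\mathbb E_\omega h_\omega$, so that $\mathbb E\bar h^2\le1-2\eta$. Noise of rate $\delta$ leaves some block unchanged with probability at most $2^Ke^{-\delta m}$. By the independence shown in A.3 and Cauchy–Schwarz,
$$\mathbb E[h_\omega(x)h_\omega(y)]\le\mathbb E\bar h^2+2^{K+1}e^{-\delta m}.$$
Choose $\delta=\ln(2^{K+1}/\eta)/m=O(w/m)$. Then some $\omega$ has $\mathrm{NS}_\delta(h_\omega)\ge\eta/2$, and so
$$\mathrm{NS}_\delta(h_\omega)/\sqrt\delta=\Omega(1.5^{w/2}/\sqrt w).$$

**Part 2. Reduction to bounded width.** We may assume $\delta\ge N^{-2}$, since otherwise $\mathrm{NS}_\delta(h)\le\delta N\le\sqrt\delta$. Put $L=\log_2(4N^2)$, define $\tau$ and $Z$ as before, and let
$$\beta:=e^{-\sqrt{L\ln L}},\qquad\pi:=\beta^8,\qquad w:=\lceil2\sqrt{L/\ln L}\rceil .$$
The claimed bound is trivial for $\delta>\pi/2$.

Let $F$ contain each coordinate independently with probability $\pi$, and fix the other coordinates according to a uniform $x$. On the resulting cube, gate $a$ reads $Y_a\ge t'_a$, where $Y_a$ is a sum of $m'_a$ variables.

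Call a gate *small* if $m_a\le\pi^{-1/2}$, and *large* otherwise. A small gate is *open* if it is nonconstant on the cube. A large gate is *open* if $|t'_a|\le Z\sqrt{m'_a}$. Replace every gate that is not open by its more likely value on the cube, and delete all terms with more than $w$ open gates. This gives a majority DNF $h'$ of width $w$ on the cube.

By Fact 3.2, the following hold except with probability $O(\tau)$:

- every gate has $|X_a|\le Z\sqrt{m_a}$ and $|Y_a|\le Z\sqrt{m'_a}$;
- every large gate has $m'_a\le6\pi m_a+2L\le8L\sqrt\pi\,m_a$.

For a small gate, let $E_a$ be the event that it is open and holds at $x$. For a large gate, let $E_a$ be the event
$$|X_a|\le Z\sqrt{m_a}\quad\text{and}\quad0\le X_a-t_a\le60L\pi^{1/4}\sqrt{m_a}.$$
Under the two conditions above, $h'(x)\ne h(x)$ requires a term that holds at $x$ and has $E_a$ occurring for more than $w$ of its gates.

**Part 3. Few gates are open.** Let $q_a$ be the probability that gate $a$ fails. We claim that $\Pr[E_a]\le\beta q_a$ for large $N$.

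For a small gate, given $F$, the cube contains a point where the gate fails with probability at most $2^{m'_a}q_a$. Being open also requires $m'_a\ge1$. So
$$\Pr[E_a]\le((1+\pi)^{m_a}-(1-\pi)^{m_a})q_a\le3\sqrt\pi\,q_a .$$

For a large gate, $E_a$ is empty unless $|t_a|\le(Z+1)\sqrt{m_a}$. In that case, consecutive binomial probabilities near $t_a$ have ratio $1+O(\sqrt{L/m_a})$. So all attainable values of $X_a$ within $\sqrt{m_a/L}$ of $t_a$ have the same probability up to a constant factor. The event $E_a$ uses $O(L\pi^{1/4}\sqrt{m_a})$ of these values, and the gate fails at $\Omega(\sqrt{m_a/L})$ of them. Thus $\Pr[E_a]=O(L^{3/2}\beta^2)q_a$, which proves the claim.

The gates of a term $C$ have disjoint supports, so
$$\mathbb E\prod_{a\in C}\mathbf 1[a\text{ holds}]\,\beta^{-\mathbf 1[E_a]}\le\prod_{a\in C}\big(1-q_a+\Pr[E_a]/\beta\big)\le1 .$$
Markov's inequality and a union bound give $\Pr[h'(x)\ne h(x)]\le N\beta^w+O(\tau)=O(\tau)$.

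Noise of rate $\delta$ is the same as noise of rate $\delta/\pi$ inside the random set $F$. Theorem 4.1 therefore gives
$$\mathrm{NS}_\delta(h)\le L^{O(w)}\sqrt{\delta/\pi}+O(\tau)\le e^{O(\sqrt{L\ln L})}\sqrt\delta .\qquad\blacksquare$$

## B Missing Proofs in Sections 4.2–4.5

### B.1 Proof of Lemma 4.5

We may assume $d^{-1/2}\le s\le L^{-c_0}$. Put $A:=h^{-1}(-1)$ and take the chain from Lemma 4.7. For each value of the chain, let $\mathcal C$ consist of the regular terms of $h$, with all gates marked new.

Then $A\cap R_r(\mathcal C)$ is empty for every $r$. Averaging Lemma 4.10 over all $0$-cubes gives
$$\mu(A\cap\mathrm{Att}(\mathcal C))\le L^{O(w)}(2^{-I}+\tau).$$
By Lemma 4.7, each typical point of $A$ that is $s$-close to a term lies in $\mathrm{Att}(\mathcal C)$ with probability at least $4/5$. The required probability is therefore at most
$$\tau+\tfrac54L^{O(w)}(2^{-I}+\tau)\le L^{O(w)}s.\qquad\blacksquare$$

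### B.2 Proof of Lemma 4.7

Put $\pi_i:=4^{-i}/(20LZ^2)$, and let $I$ be the largest integer with $\pi_I\ge80Lz^2s^2$. For a suitable $c_0$ we have $I\ge0$. Also $4^I\le d$, so $I+1\le L$, and $2^{-I}\le L^{O(1)}s$.

Let $F_0$ contain each coordinate independently with probability $\pi_0$. Let $F_{i+1}$ keep each element of $F_i$ independently with probability $1/4$.

Fix $x$ and $C$, and recall that $|C|\le L$. Each of the following statements fails with probability at most $1/20$.

1. All $a\in C$ have $m_{a,0}\le m_a/Z^2$. This is Markov's inequality.
2. The term $C$ is regular. Apply Markov's inequality to $m_{a,r}$ given $F_i$, for each of at most $L^3$ triples $(a,i,r)$.
3. For all $a\in C$ and all $i$, $Y_{a,i}(x)\le m_{a,i}X_a(x)/m_a+(z-2)\sqrt{m_{a,i}}$. Condition on $m_{a,i}$ and use the bound for sampling without replacement.
4. Every $a\in C$ that fails at $x$ has $m_{a,I}\ge\pi_Im_a/2$. Such a gate has $1\le t_a-X_a(x)\le s\sqrt{m_a}$, so $\pi_Im_a\ge80L$, and Chebyshev's inequality applies.

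Assume all four. Since $x$ is typical, statements 1 and 3 give $Y_{a,i}(x)\le(z-1)\sqrt{m_{a,i}}$.

If $a$ holds at $x$, then $t_{a,i}(x)\le Y_{a,i}(x)\le\min\{z\sqrt{m_{a,i}},m_{a,i}\}$.

If $a$ fails at $x$, then statement 4 gives $\sqrt{m_{a,I}}\ge zs\sqrt{m_a}\ge\max\{z,\ t_a-X_a(x)\}$. Hence $t_{a,i}(x)\le z\sqrt{m_{a,i}}\le m_{a,i}$.

In both cases $X_a(x)\ge t_a-\sqrt{m_{a,I}}$, so $x$ is attached to $C$. $\blacksquare$

### B.3 Proof of Lemma 4.8

Fact 3.1 gives $b\ge0$. Jensen's inequality gives
$$e^{\|b\|_2^2}\le\mathbb E[e^{-\langle b,x\rangle}\mid D]\le e^{\|b\|_2^2/2}/\alpha,$$
which is the norm bound.

Put $c_a:=m_a^{-1/2}\sum_{i\in S_a}b_i$, and order the gates so that $c_1\ge\dots\ge c_k$. Let $\zeta:=8z$. Let $p^{a}$ be the vector equal to $\min\{1,\zeta/\sqrt{m_a}\}$ on $S_a$ and $0$ elsewhere. Let $q^{j}$ be the coordinatewise maximum of $p^1,\dots,p^j$, with $q^0=0$. Then $\|q^j\|_2^2\le j\zeta^2$.

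**Part 1. Sprinkling all gates removes half of $D$.** We claim that $W_{p^a}\le1/(4k)$ wherever gate $a$ fails.

If $\zeta\ge\sqrt{m_a}$, the density vanishes there, because $t_a\le m_a$. Otherwise, use $\ln(1+u)\le u-u^2/4$ for $|u|<1$, together with $X_a<z\sqrt{m_a}$. This gives
$$W_{p^a}\le e^{\zeta z-\zeta^2/4}=e^{-8z^2}\le1/(4k).$$

The sets $D_0$ and $D\cap\{a\text{ fails}\}$ are down-sets, and $q^k\ge p^a$. So
$$\nu_{q^k}(D)\le\mu(D_0)+\sum_a\nu_{p^a}(D\cap\{a\text{ fails}\})\le\alpha/2 .$$
Hence some $j$ satisfies $\nu_{q^{j-1}}(D)-\nu_{q^j}(D)\ge\alpha/(2k)$. Write $q:=q^{j-1}$ and $p:=p^j$.

**Part 2. Gate $j$ has an effect on its own.** For $x\in D$, let $g(x)$ be the probability that a $p$-sprinkling of $x$ leaves $D$. Put $g=0$ outside $D$. Since $q+p-qp\ge q^j$,
$$\frac\alpha{2k}\le\mathbb E[gW_q]\le\sqrt{\mathbb E[g]\ \mathbb E[\mathbf 1_DW_q^2]} .$$
We have $W_q^2=W_{\tilde q}\prod_i(1+q_i^2)$, where $\tilde q_i=2q_i/(1+q_i^2)\in[0,1]$. Therefore
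$$\mathbb E[\mathbf 1_DW_q^2]\le e^{\|q\|_2^2}\nu_{\tilde q}(D)\le e^{(j-1)\zeta^2}\alpha .$$
It follows that
$$\alpha-\nu_p(D)=\mathbb E[g]\ge\frac{\alpha\,e^{-(j-1)\zeta^2}}{4k^2}.\tag{1}$$

**Part 3. The effect is visible in $b$.** Let $p_*$ be the nonzero entry of $p$, and let $\Lambda>0$. Changing one coordinate of $S_j$ from $+1$ to $-1$ multiplies $W_p$ by $(1-p_*)/(1+p_*)$. It therefore lowers $\min\{W_p,\Lambda\}$ by at most $2p_*\Lambda$.

Hence $p_*\Lambda X_j-\min\{W_p,\Lambda\}$ is increasing. Fact 3.1 gives
$$-\mathrm{Cov}(\mathbf 1_D,\min\{W_p,\Lambda\})\le-p_*\Lambda\,\mathrm{Cov}(\mathbf 1_D,X_j)\le\alpha\Lambda\zeta c_j .$$
For the remaining part of $W_p$,
$$-\mathrm{Cov}(\mathbf 1_D,(W_p-\Lambda)_+)\le\alpha\,\mathbb E[W_p^2]/\Lambda\le\alpha e^{\zeta^2}/\Lambda .$$
Adding these and optimizing over $\Lambda$ gives
$$\alpha-\nu_p(D)=-\mathrm{Cov}(\mathbf 1_D,W_p)\le2\alpha\sqrt{\zeta c_je^{\zeta^2}} .$$
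Combining this with (1),
$$c_j\ge e^{-2j\zeta^2}\cdot\frac{e^{\zeta^2}}{64\zeta k^4}\ge e^{-128jz^2}.$$
The last step uses $e^{4z^2}\ge256k^4$ and $e^{60z^2}\ge2z$. By the ordering, the same bound holds for $c_1,\dots,c_j$. $\blacksquare$

### B.4 Proof of Lemma 4.9

We identify $Q$ with $\{\pm1\}^{F_\ell}$.

**Part 1. Choosing the gates.** The down-set $D:=Q\setminus R_\ell(\mathcal C)$ has measure $\alpha\ge\tau$. Let $b$ be its vector from Lemma 4.8, so that $\|b\|_2\le Z$.

Let $C$ be a term attached to a point of $Q$. Its thresholds on $Q$ satisfy $t_{a,\ell}\le\min\{z\sqrt{m_{a,\ell}},m_{a,\ell}\}$. In particular, its gates with $m_{a,\ell}=0$ hold on all of $Q$.

Let $D_0$ be the down-set on which some old gate of $C$ has $Y_{a,\ell}<-Z\sqrt{m_{a,\ell}}$. Its measure is at most $Le^{-Z^2/2}\le\alpha/4$. Outside $D_0$, every old gate of $C$ meets its relaxed threshold, because $z\le Z$. So at each point of $D\setminus D_0$, some new gate of $C$ with $m_{a,\ell}\ge1$ fails. Such gates exist because $D\setminus D_0$ is nonempty.

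Lemma 4.8 now gives some $j\ge1$ and $j$ new gates of $C$ with
$$\sum_{i\in S_a\cap F_\ell}b_i\ge c\sqrt{m_{a,\ell}},\qquad c:=e^{-128jz^2}=L^{-O(j)} .$$
Relabel these gates old, and put $C$ in $\mathcal C_j$. The vector $b$ is the same for all terms.

**Part 2. Sprinkling repairs the relaxed gates.** Fix $j$ and $r$, and put $u:=4BZ^22^{\ell-r}/c$. We prove the inequality with $2Z^2u=L^{O(j)}2^{\ell-r}$ as the coefficient of $\mu_Q(A)$. This is trivial if $u>1/2$, so assume $u\le1/2$.

Let $x$ be uniform in $Q$, and let $x^+$ be its $p$-sprinkling with $p:=ub$. For a relabelled gate $a$, the number of changed coordinates in $S_a$ is a sum of independent Bernoulli variables. By regularity, its mean is at least
$$\tfrac12uc\sqrt{m_{a,\ell}}\ge2Z^2\sqrt{m_{a,r}} .$$
By Fact 3.2, except with probability $Me^{-Z^2/4}\le\tau$, every relabelled gate satisfies
$$X_a(x^+)\ge X_a(x)+2Z\sqrt{m_{a,r}} .$$
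This is automatic when $m_{a,r}=0$. No gate sum decreases under sprinkling. So, outside the exceptional event, $x\in R_r(\mathcal C_j)$ implies $x^+\in R_r(\mathcal C)$.

Put $D':=(A\cap Q)\setminus R_r(\mathcal C)$, which is a down-set. Then
$$\mu_Q(D'\cap R_r(\mathcal C_j))\le\Pr[x\in D',\,x^+\notin D']+\tau=\mathbb E[\mathbf 1_{D'}(1-W_p)]+\tau .$$

**Part 3. The cost of sprinkling.** All entries of $p$ are at most $1/2$, so
$$1-W_p\le-\ln W_p\le\|p\|_2^2-\langle p,x\rangle .$$
Except with probability $e^{-Z^2/2}\le\tau$, this is at most $\|p\|_2^2+Z\|p\|_2\le2Z^2u$. We also always have $1-W_p\le1$. Hence
$$\mu_Q(D'\cap R_r(\mathcal C_j))\le2Z^2u\,\mu_Q(A)+2\tau .$$
Adding $\mu_Q(A\cap R_r(\mathcal C))$ completes the proof. $\blacksquare$

### B.5 Proof of Lemma 4.10

We prove the bound with a factor $\Gamma_k$, by induction on $k$. If $k=0$, then $\mathrm{Att}(\mathcal C)\subseteq R_I(\mathcal C)$, so $\Gamma_0=1$ works. Let $k\ge1$, and write $R_r=R_r(\mathcal C)$ and $\Psi=\Psi(Q,\mathcal C)$.

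**Part 1. A stopping level.** For $x\in Q$, let $\lambda(x)$ be the first $\ell\in\{i,\dots,I\}$ for which the $\ell$-cube $Q'$ containing $x$ has $\mu_{Q'}(R_\ell)\le1-\tau$. Put $\lambda(x)=\infty$ if there is no such $\ell$. The set $\{\lambda<\infty\}$ is a disjoint union of these *stopped cubes*.

The set $\{\lambda=\infty\}$ is covered by $I$-cubes in which the complement of $R_I$ has relative measure less than $\tau$. Hence
$$\mu_Q(A\cap\{\lambda=\infty\})\le\mu_Q(A\cap R_I)+\tau\le\Psi .\tag{2}$$
In the same way, $\mu_Q(A\cap\{\lambda=\ell\})\le\mu_Q(A\cap R_{\ell-1})+\tau$ for $\ell>i$. Therefore
$$\sum_{\ell=i}^I2^{\ell-I}\mu_Q(A\cap\{\lambda=\ell\})\le2\Psi .\tag{3}$$

**Part 2. Inside a stopped cube.** Let $Q'$ be stopped at level $\ell$. Lemma 4.9 gives families $\mathcal C_j=\mathcal C_j(Q')$ for $1\le j\le k$, whose terms have at most $k-j$ new gates. Attachment does not depend on the labels, so the induction hypothesis gives
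$$\mu_{Q'}(A\cap\mathrm{Att}(\mathcal C))\le\sum_{j=1}^k\Gamma_{k-j}\Psi(Q',\mathcal C_j).$$
Multiply the inequality of Lemma 4.9 by $2^{r-I}$ and sum over the at most $L$ levels $r\ge\ell$. This gives
$$\Psi(Q',\mathcal C_j)\le L^{O(j)}2^{\ell-I}\mu_{Q'}(A)+\sum_{r=i}^I2^{r-I}\mu_{Q'}(A\cap R_r)+5\tau .$$

**Part 3. Summing over stopped cubes.** Multiply by $\mu_Q(Q')$ and sum over $Q'$. By (3) and disjointness, there is an absolute constant $c_1$ with
$$\sum_{Q'}\mu_Q(Q')\,\Psi(Q',\mathcal C_j(Q'))\le L^{c_1j}\Psi .$$
Together with (2), this shows that we may take
$$\Gamma_k=1+\sum_{j=1}^kL^{c_1j}\Gamma_{k-j}.$$
By induction, $\Gamma_k\le(3L^{c_1})^k=L^{O(k)}$. $\blacksquare$

### B.6 Proof of Lemma 4.12

**Part 1. The circuit.** At a leaf, $\chi_v$ is a constant plus the parity of the number $U'$ of $+1$'s in some subset of the block. Increasing $U'$ by one cannot decrease $U'+\chi_v$. So $H_v$ is a nondecreasing function of the two counts $U'$ and $U_v-U'$.

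Each $\rho_c$ is nondecreasing, and therefore commutes with maxima. Hence $H_{\rm root}$ is a maximum of $2^K$ functions, one for each leaf. Each is a nondecreasing function of $K+2=w$ counts on disjoint sets: the two counts at the leaf, and the counts $U$ of the $K$ siblings along its path.

The event that such a function is at least $t$ is an OR of at most $(d+1)^w$ terms, each placing a lower bound on these counts. Conditions on empty supports are constant and are removed. There are at most $4\cdot2^K$ supports, each with at most $d+1$ thresholds, which gives at most $8d^2$ gates.

**Part 2. Each level amplifies the secret.** By induction, a node of height $k$ satisfies
$$U_v-18^k\le H_v\le U_v .$$
Indeed, each child loses at most $\Delta$ before rounding and at most $8\Delta$ in rounding.

Fix $x$, choose all offsets independently and uniformly, and let $H$ and $H'$ come from two independent secrets. At a leaf, $\mathbb E|H_v-H'_v|=1/2$.

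Call a child $c$ *quiet* if $\rho_c(U_c-\Delta)=\rho_c(U_c)$. This event depends only on $o_c$ and has probability $7/8$. If child $2$ is quiet, then $H_v=\rho_1(H_1)+\rho_2(U_2-\Delta)$ for every secret. The symmetric statement holds for child $1$. Thus
$$|H_v-H'_v|\ge\mathbf 1[2\text{ quiet}]\,|\rho_1(H_1)-\rho_1(H'_1)|+\mathbf 1[1\text{ quiet}]\,|\rho_2(H_2)-\rho_2(H'_2)| ,$$
where both terms vanish if both children are quiet.

For integers $y$ and $y'$, we have $\mathbb E_{o_c}|\rho_c(y)-\rho_c(y')|=|y-y'|$. This holds because $\rho_c$ is nondecreasing and $\mathbb E\rho_c(y)-y$ does not depend on $y$. So each level multiplies the expected difference by at least $7/4$, and
$$\mathbb E|H_{\rm root}-H'_{\rm root}|\ge\tfrac12(7/4)^K .$$

**Part 3. Choosing the threshold.** Since $\eta\le12^{-w}$, we have $m\ge216^K$, and hence $18^K\le\sqrt{d_0}$.

With probability at least $3/4$ over $x$, $|U_{\rm root}-d_0/2|\le\sqrt{d_0}$. For such $x$, both $H_{\rm root}$ and $H'_{\rm root}$ lie in a fixed interval containing at most $4\sqrt{d_0}$ integers. Their absolute difference counts the thresholds in this interval that separate them.

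By averaging, some choice of $t$ and of the offsets satisfies
$$\mathbb E_x\mathrm{Var}_\omega[h_\omega(x)]=2\Pr_{x,\omega,\omega'}[h_\omega(x)\ne h_{\omega'}(x)]\ge\frac3{16}\cdot\frac{(7/4)^K}{\sqrt{m2^K}}\ge\frac3{16}\sqrt{\frac{1.5^K}m}\ge2\eta .\qquad\blacksquare$$
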